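\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\begin{center}{\large\bf Statistical inference of single-index heterogeneous treatment effects\\ with and without overlap}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
A single-index model describes the heterogeneity of a treatment effect by one direction in $\R^p$. Yu et al.\ (2025) state a normal limit for this direction under strict overlap, a logistic propensity score and parametric outcome models. We remove all three assumptions when the control regression has $s>p/2$ derivatives and the design has no gap. The minimax rate is $n^{-(s-1)/(2s+1)}$ if treatment is not determined by the index. For $p\ge3$ it is $n^{-s/(2s+1)}$ if treatment is not determined by the index and any one further linear combination of the covariates. It is $n^{-1/2}$ if treatment is not determined by the covariates. The first two cases include deterministic assignment by an unknown rule with an arbitrarily irregular boundary. One estimator attains all three rates, as well as the exact intermediate rates for steep propensity scores, without knowing which case holds. A second version is asymptotically normal after studentization in all cases, and is semiparametrically efficient when ordinary overlap holds on a set where the link is not flat. The link and the covariates may be unbounded.

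\vspace{0.4cm}\noindent{\bf KEY WORDS}: Heterogeneous treatment effect, Minimax rate, Overlap, Semiparametric efficiency, Single-index model

\section{Introduction}

A heterogeneous treatment effect (HTE) tells us who benefits from a treatment. When the effect depends on the covariates $X$ only through an index $\gamma_0^TX$, the vector $\gamma_0$ says which characteristics matter. Inference on $\gamma_0$ usually starts from overlap: each individual could have received either treatment. Clinical guidelines and eligibility rules often violate this requirement, because they make treatment nearly or exactly a function of $X$.

In the statistical literature, Song et al.\ (2017) estimated the index in randomized studies. Liang and Yu (2022) derived its efficient score. They proved asymptotic normality of inverse-probability-weighted estimators when the covariate density is compactly supported and four times differentiable. Huang and Yang (2020) imputed the missing outcomes after a preliminary dimension reduction. Luo, Zhu and Ghosh (2017) observed that overlap can be weakened when the outcome regressions themselves depend on a few linear combinations of $X$. In our setting the control regression depends on all the covariates, so conditioning on a few linear combinations does not remove confounding.

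For flexible learners of HTE, minimax rates under overlap were obtained by Kennedy et al.\ (2024) and Liu and Neykov (2026). Without overlap, the regression discontinuity literature estimates effects on the assignment boundary. The rate $n^{-s/(2s+1)}$ is familiar for a jump (Porter, 2003) and for an integral over a known hypersurface (Chen and Gao, 2025). Dong and Lewbel (2015) showed that the derivative of the effect at a cutoff is also identified. Minimax linear estimation (Donoho, 1994) gives valid intervals for linear functionals whether or not overlap holds (Imbens and Wager, 2019; Armstrong and Koles\'ar, 2021).

The work closest to ours is Yu et al.\ (2025). Their Theorem 2 states root-$n$ normality of a Hermite sieve estimator of $\gamma_0$, with unbounded link and support. It assumes strict overlap, a logistic propensity score and parametric outcome models. In this article we keep the unbounded link and support, and replace those three assumptions by smoothness of the control regression and a condition on low-dimensional projections of $X$. With $D$ the treatment and $U=\gamma_0^TX$, the results are as follows.

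\begin{center}
\begin{tabular}{lll}
\hline\hline
$D$ is not a function of & Example & Minimax rate\\
\hline
$U$ & linear eligibility rule & $n^{-(s-1)/(2s+1)}$\\
$(U,e^TX)$ for any $e$ \ ($p\ge3$) & bounded treatment region & $n^{-s/(2s+1)}$\\
$X$ & logistic assignment & $n^{-1/2}$\\
\hline\hline
\end{tabular}
\end{center}

We obtain normal limits in all three rows and the efficiency bound in the last. To our knowledge, the first two rows are new, as is efficient estimation of $\gamma_0$ with no regularity of the propensity score. The main geometric fact is an isoperimetric inequality. It forces treated and control units to meet inside slices on which two competing single-index functions are both constant. Our estimator applies Donoho's principle repeatedly to shrinking nonconvex parameter sets. The comparison of optimized weights with population weights is an idea from Hirshberg and Wager (2021).

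Section 2 gives the model, the assumptions and the estimators. Section 3 states their asymptotic properties and the lower bounds. Section 4 contains examples and Section 5 concludes. The proofs are in the Appendix.

\section{Estimation of the treatment effect index}
\subsection{Notation, data and target estimand}

We observe $n$ independent copies $(Y_i,D_i,X_i)$ of $(Y,D,X)$, where $D\in\{0,1\}$, $X\in\R^p$ and $p\ge2$. The model is
\begin{equation}\label{model}
Y=\mu_0(X)+Dg_0(\gamma_0^TX)+\epsilon,\qquad E[\epsilon\mid X,D]=0,\qquad\|\gamma_0\|=1,
\end{equation}
with $\mu_0$ and $g_0$ unknown. The target is $\gamma_0$. Write
\[
U=\gamma_0^TX,\qquad \pi(x)=\pi_1(x)=P(D=1\mid X=x),\qquad \pi_0=1-\pi,\qquad\omega=\pi_0\pi_1 .
\]
Let $f$ be the density of the absolutely continuous part of the law of $X$. The columns of the $p\times(p-1)$ matrix $V$ form an orthonormal basis of $\gamma_0^\perp$. We write $B_R$ for the centered ball of radius $R$, and $|A|$ for Lebesgue measure or cardinality.

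A unit vector with positive first coordinate is determined by $\xi(\gamma)=(\gamma_2,\ldots,\gamma_p)^T$. The inverse map is $\Gamma(\xi)=((1-\|\xi\|^2)_+^{1/2},\xi^T)^T$. Put $\xi_0=\xi(\gamma_0)$. A constant $L>1$ is fixed throughout.

\subsection{Assumptions}

\begin{assumption}
(Consistency). The potential outcomes $Y(0),Y(1)$ are well defined and $Y=Y(D)$.
\end{assumption}

\begin{assumption}
(Unconfoundedness). Given $X$, the pair $(Y(0),Y(1))$ is independent of $D$. Its conditional means are $\mu_0(X)$ and $\mu_0(X)+g_0(U)$.
\end{assumption}

\begin{assumption}
(No gap in the design). There is a convex body $\mathcal C\subset B_L$ such that, on $\mathcal C^+=\mathcal C+B_{1/L}$, the law of $X$ is absolutely continuous and $1/L\le f\le L$.
\end{assumption}

For a function $T$ of $X$, define
\[
\Omega(T)=E\big[g_0'(U)^2\Var(D\mid T,\,X\in\mathcal C)\,1\{X\in\mathcal C\}\big].
\]

\begin{assumption}
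(Overlap of level $j$).
\begin{itemize}
\item[] Level 1: $\Omega(U)\ge1/L$.
\item[] Level 2: $\Omega(U,e^TX)\ge1/L$ for every unit vector $e\perp\gamma_0$.
\item[] Level 3: $\Omega(X)\ge1/L$.
\end{itemize}
\end{assumption}

\begin{remark}
Assumptions 1 and 2 serve only to give \eqref{model} its causal meaning. The set $\mathcal C$ need not be known. By the law of total variance, each level implies the preceding one. Levels 2 and 3 coincide when $p=2$. For $p\ge3$, levels 1 and 2 allow $\pi(x)\in\{0,1\}$ for all $x$.
\end{remark}

\subsection{Estimation procedures}

Fix $s>p/2$. Let $C^s$ denote the H\"older space with $\ell=\lceil s\rceil-1$ derivatives and exponent $s-\ell$. For $\mu:\R^p\to\R$, and for $g:\R\to\R$ with locally absolutely continuous derivative, put
\[
\|\mu\|_{\mathcal M}=\sup_{R\ge1}e^{-R^2}\|\mu\|_{C^s(B_R)},\qquad
\|g\|_{\mathcal G}^2=\int(g^2+g'^2+g''^2)(u)\,e^{-u^2/2}du .
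\]
Let $\Theta$ be the set of $\theta=(\mu,g,\gamma)$ with $\|\mu\|_{\mathcal M}\le L$, $\|g\|_{\mathcal G}\le L$, $\|\gamma\|=1$ and $\gamma_1\ge1/L$. Write
\[
F_\theta(x,d)=\mu(x)+d\,g(\gamma^Tx),\qquad\theta_0=(\mu_0,g_0,\gamma_0).
\]
Set
\[
\varsigma=\min(s-1,1/2),\quad\eta=\varsigma/(20p),\quad K=\lceil1/\eta\rceil,\quad R_n=(\log\log n)^{1/2}.
\]
Split the sample into folds $J_0,\ldots,J_K$ of size $\lfloor n/(K\log n)\rfloor$ and a main fold $J_{K+1}$ holding the other $n(1-o(1))$ units.

\medskip\noindent{\it Step 1 (rough fit).} Define
\begin{align*}
L_n(\theta)&=\frac1{|J_0|}\sum_{i\in J_0}\{Y_i-F_\theta(X_i,D_i)\}^21\{\|X_i\|\le R_n\},\\
\widehat\Theta_0&=\Big\{\theta\in\Theta:L_n(\theta)<\inf_\Theta L_n+n^{-2/5}\Big\}.
\end{align*}
Let $\widehat\sigma^2$ be $\inf_\Theta L_n$ divided by the fraction of $J_0$ with $\|X_i\|\le R_n$.

\medskip\noindent{\it Step 2 (refinement).} Do the following for $k=1,\ldots,K+1$. For an offset $b\in\R^{p-1}$ and weights $w_i\in\R^{p-1}$, $i\in J_k$, put
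\[
\Sigma(w)=\sum_{i\in J_k}w_iw_i^T,\qquad
\Delta_k(b,w)=\sup_{\theta\in\widehat\Theta_{k-1}}\Big\|b+\sum_{i\in J_k}w_iF_\theta(X_i,D_i)-\xi(\gamma)\Big\| .
\]
Thus $\Delta_k$ is the largest bias over the parameters not yet excluded. Choose $(b,w)$ to minimize $\Delta_k(b,w)+\{\tr\Sigma(w)\}^{1/2}$, and call the attained value $\widehat r_k$. Set
\begin{align*}
\widetilde\xi_k&=b+\sum_{i\in J_k}w_iY_i,\\
\widehat\Theta_k&=\big\{\theta\in\widehat\Theta_{k-1}:\|\xi(\gamma)-\widetilde\xi_k\|<(\widehat r_k+n^{-1/2})\log n\big\}.
\end{align*}
The first estimator is $\widetilde\gamma=\Gamma(\widetilde\xi_{K+1})$.

\medskip\noindent{\it Step 3 (undersmoothing).} Fix any sequence $\kappa_n\to0$ with $\kappa_n\ge1/\log n$. On the main fold, let $(\widehat b,\widehat w)$ minimize $\tr\Sigma(w)$ subject to
\begin{equation}\label{constraint}
\Delta_{K+1}(b,w)+\max_i\|w_i\|<\kappa_n\lambda_{\min}(\Sigma(w))^{1/2}.
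\end{equation}
Put $\widehat\xi=\widehat b+\sum_i\widehat w_iY_i$, $\widehat\gamma=\Gamma(\widehat\xi)$ and $\widehat\Sigma=\Sigma(\widehat w)$. The confidence set of level $1-\alpha$ is
\[
\mathrm{CS}=\big\{\xi:(\widehat\xi-\xi)^T\widehat\Sigma^{-1}(\widehat\xi-\xi)\le\widehat\sigma^2\chi^2_{p-1,1-\alpha}\big\}.
\]
If \eqref{constraint} is infeasible, take $\widehat\gamma=\widetilde\gamma$ and $\mathrm{CS}=\R^{p-1}$.

A supremum over an empty set is zero. All minimizations over $(b,w)$ are up to an additive error $n^{-2}$, so the solutions can be chosen measurably among rational vectors. The weights on a fold never use the outcomes of that fold. Neither $\pi$ nor $f$ is estimated.

\section{Asymptotic properties}

We use the following regularity conditions.
\begin{itemize}
\item[C1.] $\|\mu_0\|_{\mathcal M}<L$, $\|g_0\|_{\mathcal G}<L$ and $\gamma_{0,1}>1/L$.
\item[C2.] $E[\epsilon^2\mid X,D]=\sigma^2\ge1/L$ and $E[|\epsilon|^3\mid X,D]\le L$.
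\item[C3.] $X$ has a density, $E[\omega(X)g_0'(U)^2]>0$, and for some $\delta>0$,
\[
E\Big[\sup_{\gamma\in\R^p:\,\|\gamma-\gamma_0\|\le\delta}g_0'(\gamma^TX)^2\|X\|^2\Big]<\infty .
\]
\end{itemize}

\begin{remark}
The link condition in C1 is the least smoothness permitted by Conditions C3 and C4 of Yu et al.\ (2025). Condition C2 is their error condition with a third moment added. Condition C3 is used only for efficiency, where it replaces Assumptions 3 and 4. We require smoothness of $\mu_0$ and a joint density, which they do not state, so the two sets of hypotheses are not formally nested.
\end{remark}

For $\Lambda\in[1,\infty]$, let $\mathcal P_j(\Lambda)$ be the set of laws that satisfy \eqref{model}, C1, C2, Assumption 3 and Assumption 4 at level $j$, and whose propensity score is $\Lambda$-Lipschitz on $\mathcal C^+$. For $\Lambda=\infty$ the propensity score is merely measurable. Define
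\begin{equation}\label{rates}
h=\max\{\Lambda^{-1},n^{-1/(2s+1)}\},\quad
r_{n,1}=(nh^3)^{-1/2},\quad r_{n,2}=(nh)^{-1/2},\quad r_{n,3}=n^{-1/2}.
\end{equation}
At $\Lambda=\infty$ these are the rates in the table of Section 1.

\begin{theorem}\label{thm1}
For $j=1,2,3$,
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{1\le\Lambda\le\infty}\ \sup_{P\in\mathcal P_j(\Lambda)}
P\big(\|\widetilde\gamma-\gamma_0\|>t\,r_{n,j}\big)=0 .
\]
\end{theorem}
The Appendix contains the proof of Theorem \ref{thm1}.

We turn to the limiting distribution. Under C3, with $0/0=0$, define
\[
Z=g_0'(U)V^TX,\qquad\bar Z(U)=\frac{E[\omega Z\mid U]}{E[\omega\mid U]},\qquad
S=\{D-\pi(X)\}\{Z-\bar Z(U)\},
\]
and let $\mathcal I=E[SS^T]$.

\begin{theorem}\label{thm2}
\begin{itemize}
\item[(i)] Under C1 and C2, for every law of $(X,D)$ and even for a constant link, $\liminf_nP(\xi_0\in\mathrm{CS})\ge1-\alpha$.
\item[(ii)] Let $j\in\{1,2,3\}$ and $P_n\in\mathcal P_j(\Lambda_n)$, with $\Lambda_n\in[1,\infty]$ arbitrary. With probability tending to one, \eqref{constraint} is feasible and $(\tr\widehat\Sigma)^{1/2}\le Cr_{n,j}/\kappa_n$, where $C=C(p,s,L)$. Moreover,
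\[
\widehat\sigma^{-1}\widehat\Sigma^{-1/2}(\widehat\xi-\xi_0)\xrightarrow{d}N(0,I_{p-1}).
\]
\item[(iii)] Under C1--C3, the matrix $\mathcal I$ is positive definite and
\[
\sqrt nV^T(\widehat\gamma-\gamma_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal I^{-1}S_i\epsilon_i+o_p(1)
\xrightarrow{d}N(0,\sigma^2\mathcal I^{-1}).
\]
The studentized limit in (ii) holds as well.
\end{itemize}
\end{theorem}
The Appendix contains the proof of Theorem \ref{thm2}.

\begin{remark}
Under C2, $S\epsilon/\sigma^2$ is the efficient score of Liang and Yu (2022) for the model that restricts only the conditional mean. Hence part (iii) attains the semiparametric bound.

Theorem 2 of Yu et al.\ (2025) displays a sieve version of the smaller matrix $\sigma^2E[ZZ^T]^{-1}$. No regular estimator has that covariance under normal errors: even when $\mu_0$, $g_0$ and $\pi$ are known, the Fisher information is only $E[\pi ZZ^T]/\sigma^2$. Their proof takes the error of the pseudo-outcome to be $\epsilon$, whereas it is $(D-\pi)\epsilon/\omega$. We use none of their results.
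\end{remark}

The last theorem shows that the rates are exact and that the smoothness threshold $p/2$ cannot be lowered. The infima are over all estimators.

\begin{theorem}\label{thm3}
Let $L$ be large enough, depending on $p$ and $s$.
\begin{itemize}
\item[(i)] Let $s>p/2$ and $j\in\{1,2,3\}$, with $p\ge3$ if $j=2$. There is $c>0$ such that, for all $n$ and $\Lambda\in[1,\infty]$,
\[
\inf_{\check\gamma}\sup_{P\in\mathcal P_j(\Lambda)}P\big(\|\check\gamma-\gamma_0\|\ge c\,r_{n,j}\big)\ge1/4 .
\]
This remains true if the estimator is given the law of $(X,D)$ and is told that the link is linear.
\item[(ii)] If the classes are defined with $0<s<p/2$, there are $c,\nu>0$ such that, for large $n$,
\[
\inf_{\check\gamma}\sup_{P\in\mathcal P_3(\infty):\ 1/4\le\pi\le3/4}P\big(\|\check\gamma-\gamma_0\|\ge c\,n^{-1/2+\nu}\big)\ge1/4 .
\]
\end{itemize}
\end{theorem}
The Appendix contains the proof of Theorem \ref{thm3}.

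\section{Examples}

Let $X$ be standard normal, let $\mu_0$ be a polynomial and $g_0$ a nonconstant polynomial, and let C2 and $\gamma_{0,1}>0$ hold. Take $L$ large.

{\it Logistic assignment.} Condition C3 holds, so $\widehat\gamma$ is efficient. This covers the normal simulation design of Yu et al.\ (2025), in which the propensity score is not bounded away from zero and one.

{\it A linear eligibility rule.} Let $D=1\{\beta^TX>\beta_0\}$, with $\beta$ not parallel to $\gamma_0$. Every hyperplane $\{U=u\}$ contains both arms, so level 1 holds. Level 2 fails for $e$ in the span of $\beta$ and $\gamma_0$.

{\it A bounded treatment region.} Let $p\ge3$ and $D=1\{X\in A\}$, where $A\subset B_R$ is any measurable set with $|A|>0$. Take $\mathcal C=B_{2R}$. Every slice of codimension two that meets $A$ contains a fixed proportion of controls. Therefore
\[
\Omega(U,e^TX)\ge c\,E[g_0'(U)^21\{X\in A\}]>0
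\]
uniformly in $e$, and level 2 holds. The same argument applies to any $p-1$ linear combinations, and also to the law used for $j=2$ in Theorem \ref{thm3}. So overlap given three or more, but fewer than $p$, linear combinations does not improve the minimax rate.

\section{Conclusion}

Inference on the index of an HTE does not require overlap. The minimax rate depends on whether treatment remains random given the index, given two linear combinations, or given all covariates. For $s>p/2$ none of the three exponents involves $p$, and adaptation to the assignment mechanism costs no logarithmic factor.

Our procedure requires $s$ and $L$. It is a theoretical construction involving nonconvex optimization, and we have not studied it numerically. We have also not determined the rates for $s\le p/2$.

\newpage
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

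Positive constants $c,C$ may change from line to line. They depend only on $p,s,L$ and on constants in the hypotheses of the statement being proved. In the proof of Theorem \ref{thm2}(iii) they may also depend on $P$. The abbreviation w.h.p.\ means with probability tending to one, with the same uniformity. In the upper bounds $n$ is large.

On each fixed interval, $g$ and $g'$ are bounded and $g'$ is $1/2$-H\"older, uniformly over $\Theta$. This follows from the Sobolev and Cauchy--Schwarz inequalities. Let $V_*$ be $V$ without its first row. It is invertible because $\gamma_{0,1}\ne0$. For unit vectors $\gamma$,
\begin{equation}\label{chart}
\gamma-\gamma_0=VV^T\gamma-\tfrac12\|\gamma-\gamma_0\|^2\gamma_0,\qquad
\xi(\gamma)-\xi_0=V_*V^T\gamma+O(\|\gamma-\gamma_0\|^2).
\end{equation}
Also $\|\Gamma(\xi)-\gamma_0\|\le C\|\xi-\xi_0\|$ for every $\xi$.

The first lemma says that the two arms must meet.

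\begin{lemma}\label{iso}
Let $q\ge1$ and let $A\subset B_L\subset\R^q$ be convex. Let $\pi:\R^q\to[0,1]$ be measurable, with $\int_A\pi\ge a$ and $\int_A(1-\pi)\ge a>0$. Let $\bar\pi(y)$ be the average of $\pi$ over the cube of side $h$ centered at $y$. There is $a'>0$, depending only on $q,a,L$, such that for $h\le a'$ the set
\[
M=\{y\in A:a'\le\bar\pi(y)\le1-a'\}
\]
has measure at least $a'h$.
\end{lemma}

\noindent{\bf Proof.} Every line meets $A$ in an interval, so $|A\triangle(A+v)|\le C\|v\|$. Hence $|\int_A(\bar\pi-\pi)|\le Ch$. Choose $a'\le1/4$ so small that $Ca'\le a/4$ and $a'|A|\le a/4$.

Suppose that $|M|\le a/4$. Since $\int_A\bar\pi\ge3a/4$, the set $A\cap\{\bar\pi>1-a'\}$ has measure at least $a/4$. By symmetry, so does $A\cap\{\bar\pi<a'\}$. Let $G$ be $\bar\pi$ truncated to $[a',1-a']$. It is $C/h$-Lipschitz, and its gradient vanishes on $A\setminus M$. On a convex domain, the $L^1$ Poincar\'e inequality holds with constant $\operatorname{diam}(A)/2$ (Acosta and Dur\'an, 2004). With $G_A$ the mean of $G$ over $A$, it gives
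\[
a/8\le\int_A|G-G_A|\le L\int_A\|\nabla G\|\le C|M|/h .
\]
Thus $|M|\ge ch$, and this also holds if $|M|>a/4$. Decreasing $a'$ only enlarges $M$. \hfill$\square$

\begin{lemma}\label{poly}
Let $Q\subset\R^q$ be a cube of side $h$ and center $y$. Let $\varpi:Q\to[0,1]$ have average at least $a>0$. Every polynomial $H$ of degree at most $\ell$ satisfies
\[
\sup_Q(|H|+h\|\nabla H\|)\le C\Big(h^{-q}\int_QH^2\varpi\Big)^{1/2}.
\]
For $\nu=0,1$ there is a function $k^\nu$ supported on $Q$, with $\|k^\nu\|\le Ch^{-q-\nu}$, such that $\int k^\nu H\varpi=\nabla^\nu H(y)$ for all such $H$.
\end{lemma}

\noindent{\bf Proof.} Rescale to the unit cube centered at zero. A nonzero polynomial vanishes on a null set. By compactness, there is $t>0$ such that $|\{|H|\le t\}|\le a/2$ whenever the coefficient vector of $H$ has norm one. For such $H$, $\int H^2\varpi\ge t^2a/2$. So the Gram matrix of the monomials under $\varpi$ has a bounded inverse, which proves the inequality. Take $k^0$ and the coordinates of $k^1$ to be the elements of the dual basis that correspond to the constant and linear monomials. \hfill$\square$

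\medskip
Define the deterministic set
\[
\Theta_n=\big\{\theta\in\Theta:E[(F_\theta-F_{\theta_0})^21\{\|X\|\le R_n\}]\le2n^{-2/5}\big\},
\]
and put $h_0=n^{-1/(10p)}$. An open cube $Q\subset\R^p$ of side $h_0$, in any orientation, is {\it $a$-mixed} if $Q\subset B_{1/a}$ and $\min(f\pi_d,1)$ has average at least $a$ over $Q$ for $d=0,1$. Let $\mathcal U_n(a)$ be the set of values $\gamma_0^Tx$ with $x$ in an $a$-mixed cube.

\begin{lemma}\label{pilot}
Suppose that some $a$-mixed cube contains a point $x$ with $|g_0'(\gamma_0^Tx)|\ge a$. Let $\theta\in\Theta_n$. Then $\|\gamma-\gamma_0\|\le Cn^{-2\eta}$. For all $x\in B_{1/a}$ with $u=\gamma_0^Tx\in\mathcal U_n(a)$,
\begin{align}
g'(\gamma^Tx)&=g_0'(u)+O(n^{-\eta}),\label{der}\\
g(\gamma^Tx)&=g(u)+g_0'(u)\,x^TVV^T\gamma+O(n^{-\eta}\|\gamma-\gamma_0\|).\label{lin}
\end{align}
\end{lemma}

\noindent{\bf Proof.} The functions $G_d=(F_\theta-F_{\theta_0})(\cdot,d)$ have $\varsigma$-H\"older gradients on $B_{1/a}$. Let $x$ lie in an $a$-mixed cube. On that cube, $G_d$ is within $Ch_0^{1+\varsigma}$ of its affine Taylor polynomial at $x$. Apply Lemma \ref{poly} to this polynomial, with $\varpi=\min(f\pi_d,1)$. Since $1+p/2\le p$,
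\[
\|\nabla G_d(x)\|\le C\big(h_0^\varsigma+h_0^{-1-p/2}n^{-1/5}\big)\le Cn^{-2\eta}.
\]
Subtracting the two arms gives, on every $a$-mixed cube,
\[
\|g'(\gamma^Tx)\gamma-g_0'(\gamma_0^Tx)\gamma_0\|\le Cn^{-2\eta}.
\]
At the point in the hypothesis, this puts $\gamma_0$ within $Cn^{-2\eta}$ of the line through $\gamma$. Both vectors have first coordinate at least $1/L$, so $\|\gamma-\gamma_0\|\le Cn^{-2\eta}$.

The same display and the $1/2$-H\"older continuity of $g'$ now give $|g'(u')-g_0'(u)|\le Cn^{-\eta}$ whenever $u\in\mathcal U_n(a)$ and $|u'-u|\le\|\gamma-\gamma_0\|/a$. This proves \eqref{der}. The mean value theorem and \eqref{chart} give \eqref{lin}. \hfill$\square$

\medskip
The next lemma constructs population weights. They depend on the unknown law and are used only to bound the values of the programs in Section 2.3.

\begin{lemma}\label{pop}
Let $P\in\mathcal P_j(\Lambda)$ and $r=r_{n,j}$. There is an $\R^{p-1}$-valued function $\phi(x,d)$, vanishing for $x$ outside a fixed ball, such that
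\begin{equation}\label{W}
\begin{gathered}
E\|\phi\|^2\le Cnr^2,\qquad\sup\|\phi\|\le Cn^{2/3}r,\\
\|\xi_0+E[\phi F_\theta]-\xi(\gamma)\|\le C\big(r+n^{-\eta}\|\gamma-\gamma_0\|\big)\quad\text{for all }\theta\in\Theta_n.
\end{gathered}
\end{equation}
\end{lemma}

\noindent{\bf Proof.} If $p=2$, the case $j=2$ follows from $j=3$, so assume $p\ge3$ when $j=2$. Fix a unit vector $e\perp\gamma_0$. For $j=1,2,3$, let $T$ be $U$, $(U,e^TX)$ and $X$, respectively. Use orthonormal coordinates $x=(t,z)$, where $t$ is the value of $T$ and $z\in\R^q$, with $q=p-1$, $p-2$ and $0$. For $j=1$ take $z=V^Tx$. For $q=0$, integration over $z$ means evaluation. In each case $u=\gamma_0^Tx$ is a function of $t$.

\smallskip{\it (a) Slices that contain both arms.} Put $m_d(t)=\int\pi_d1_{\mathcal C}\,dz$. Since $f\le L$ on $\mathcal C$,
\[
1/L\le\Omega(T)\le L\int g_0'(u)^2\min\{m_0(t),m_1(t)\}\,dt .
\]
The integrand is supported in a bounded set, on which both factors are bounded. So for some $c>0$ the set
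\[
\mathcal T=\{t:|g_0'(u)|\ge c,\ m_0(t)\ge c,\ m_1(t)\ge c\}
\]
has measure at least $c$.

Partition the $u$-axis into intervals $I$ of length $h_0$ and discard their endpoints. Remove $\mathcal T\cap\{u\in I\}$ from $\mathcal T$ whenever its measure is below $c_1h_0$. There are $O(1/h_0)$ relevant intervals, so for a small constant $c_1$ at least half of $\mathcal T$ remains.

For a retained $I$, we have $\int_{\mathcal C\cap\{u\in I\}}\pi_d\ge ch_0$ for both $d$. Consider the cubes $I\times Q(y)$, where $Q(y)\subset\gamma_0^\perp$ has side $h_0$, center $y$ and a fixed orientation. The centers of those that meet $\mathcal C$ form a bounded convex set. The average of $\pi$ over $I\times Q(y)$ is continuous in $y$. By Fubini's theorem, its mean over this convex set lies in $[c,1-c]$. Hence it lies in $[c,1-c]$ at some such $y$. That cube is contained in $\mathcal C^+$, where $f\ge1/L$, so it is $a$-mixed for a constant $a\le1/(L+1)$.

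Therefore $u\in\mathcal U_n(a)$ for all $t\in\mathcal T$, and the hypothesis of Lemma \ref{pilot} holds. In particular, \eqref{der} and \eqref{lin} hold at every $x\in\mathcal C^+$ with $t\in\mathcal T$.

\smallskip{\it (b) Weights on one slice.} Let $q\ge1$ and $t\in\mathcal T$. Apply Lemma \ref{iso} to the slice of $\mathcal C$ at $t$, using cubes of side $c_0h$. Here $h$ is given by \eqref{rates} and $c_0$ is a small constant. We obtain a set $M_t$ with $|M_t|\ge ch$, and the cubes centered in $M_t$ lie in $\mathcal C^+$. For $y\in M_t$ we define kernels $k^\nu_{d,y}$ on the cube centered at $y$ as follows.

If $h>1/\Lambda$, use Lemma \ref{poly} with $\varpi=\pi_d$. Taylor's theorem gives
\[
\int k^\nu_{1,y}\pi_1\mu\,dz-\int k^\nu_{0,y}\pi_0\mu\,dz=O(h^{s-\nu}),
\]
and $h^{s-\nu}=(nh^{2\nu+1})^{-1/2}$ in this case.

If $h=1/\Lambda$, the oscillation of $\pi$ on the cube is at most $\sqrt p\,c_0$. For small $c_0$, both $\pi_d$ are then bounded below on the cube. Take $k^\nu_{d,y}=k^\nu/\pi_d$, where $k^\nu$ comes from Lemma \ref{poly} with $\varpi=1$. The difference in the last display is then zero.

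In both cases $\|k_{d,y}^\nu\|\le Ch^{-q-\nu}$, and $\int k^\nu_{1,y}\pi_1H\,dz=\nabla^\nu H(y)$ for affine $H$. Define
\[
\varphi^\nu(t,z,d)=\frac{2d-1}{|M_t|}\int_{M_t}k^\nu_{d,y}(z)\,dy .
\]
The Gram matrix formula for the kernels shows that $\varphi^\nu$ is jointly measurable. The centers of the cubes containing a given $z$ form a set of measure $O(h^q)$. Hence
\begin{equation}\label{slice}
\sup\|\varphi^\nu\|\le Ch^{-\nu-1},\quad\int\|\varphi^\nu\|dz\le Ch^{-\nu},\quad
\Big\|\sum_d\int\varphi^\nu\pi_d\,\mu\,dz\Big\|\le\frac{C}{(nh^{2\nu+1})^{1/2}}.
\end{equation}
Note that $h^{-1/2}\le n^{1/6}$, because $s>1$.

For $q=0$, put $\varphi^0(t,d)=(2d-1)/\pi_d(t)$. It is bounded on $\mathcal T$, and $\sum_d\varphi^0\pi_d=0$. For every $q$ we have $\int\varphi^0(t,z,1)\pi_1\,dz=1$.

\smallskip{\it (c) Level 1.} Write $\vartheta=V^T\gamma$ and put
\[
\phi_1(x,d)=\frac{1_{\mathcal T}(u)\,\varphi^1(u,z,d)}{|\mathcal T|\,g_0'(u)f(x)}.
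\]
By \eqref{slice}, $E\|\phi_1\|^2\le Ch^{-3}$ and $\sup\|\phi_1\|\le Ch^{-2}$.

The $z$-gradient of $g(\gamma^Tx)$ is $g'(\gamma^Tx)\vartheta$. By \eqref{der}, on each cube of part (b) this function is within $Chn^{-\eta}\|\vartheta\|$ of an affine function with gradient $g_0'(u)\vartheta$. Therefore
\[
\int k^1_{1,y}\pi_1\,g(\gamma^Tx)\,dz=g_0'(u)\vartheta+O(n^{-\eta}\|\vartheta\|).
\]
Average over $y$ and $u$, and use \eqref{slice} for $\mu$. This gives $E[\phi_1F_\theta]=\vartheta+O(r+n^{-\eta}\|\vartheta\|)$. By \eqref{chart} and Lemma \ref{pilot}, $\phi=V_*\phi_1$ satisfies \eqref{W}.

\smallskip{\it (d) Levels 2 and 3.} Now $e^Tx$ is also a function of $t$. Let $\bar e(u)$ be its Lebesgue mean over the section of $\mathcal T$ at $u$, with $\bar e(u)=0$ if the section is null. Put
\[
\phi_e(x,d)=1_{\mathcal T}(t)\,g_0'(u)\{e^Tx-\bar e(u)\}\,\varphi^0(t,z,d)/f(x).
\]
This scalar function satisfies the two size bounds in \eqref{W}, and $E|\phi_e|\le C$. The centering gives $E[\phi_eDg(U)]=0$. By \eqref{lin} and part (b),
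\[
E[\phi_eF_\theta]=v_e^T\vartheta+O(r+n^{-\eta}\|\gamma-\gamma_0\|),\qquad
v_e=E[\phi_eDg_0'(U)V^TX].
\]
Since $e^Tx$ is constant on slices,
\[
v_e^TV^Te=\int_{\mathcal T}g_0'(u)^2\{e^Tx-\bar e(u)\}^2dt\ge c .
\]
The inequality holds because $|\mathcal T|\ge c$, while the part of $\mathcal T$ where $|e^Tx-\bar e(u)|\le\delta$ has measure at most $C\delta$.

All constants are uniform in $e$, and $V^Te$ ranges over the unit sphere of $\R^{p-1}$. By separation, the convex hull of the vectors $\pm v_e$ contains the open ball of radius $c$. So each coordinate vector is a finite linear combination of the $v_e$, with coefficients of total absolute value at most $2/c$. The same combinations of the $\phi_e$ form a vector $\phi_2$ with
\[
E[\phi_2F_\theta]=\vartheta+O(r+n^{-\eta}\|\gamma-\gamma_0\|).
\]
Take $\phi=V_*\phi_2$. \hfill$\square$

\medskip
We next pass from the population to the sample. For $R\ge1$, let $\mathcal F_R$ be the convex hull of $\{\pm F_\theta1_{B_R}:\theta\in\Theta\}$. We use two entropy bounds from van der Vaart and Wellner (1996). By their Theorem 2.7.1, the unit ball of $C^s(B_R)$ has sup-norm entropy at most $CR^p\delta^{-p/s}$. By their Theorems 2.6.7 and 2.6.9, the closed symmetric convex hull of the indicators of a VC class has $L^2(\mathsf Q)$ entropy at most $C\delta^{-\lambda'}$ for some $\lambda'<2$, uniformly over probability measures $\mathsf Q$.

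On $B_R$ we have $g(\gamma^Tx)=g(-R)+\int_{-R}^Rg'(u)1\{\gamma^Tx>u\}du$, and half-spaces form a VC class. Hence there is $\lambda<2$ such that, with $K_R=Ce^{2R^2}$, the class $\mathcal F_R$ is bounded by $K_R$ and has $L^2(\mathsf Q)$ entropy at most $(K_R/\delta)^\lambda$ for every $\mathsf Q$.

Let $\PN$ be the empirical measure of a fold of size $N$. Let $\mathcal H$ be a class that contains zero and obeys this entropy bound, and let $\phi$ be a square integrable multiplier. Symmetrization, Dudley's entropy integral and H\"older's inequality give
\begin{equation}\label{max}
E\sup_{G\in\mathcal H}|(\PN-P)\phi G|\le\frac C{\sqrt N}\,(K_R^2E\phi^2)^{\lambda/4}
\Big(E\sup_{G\in\mathcal H}\PN\phi^2G^2\Big)^{(2-\lambda)/4}.
\end{equation}

\begin{lemma}\label{emp}
Fix $R$. Let $\phi$ be an $\R^{p-1}$-valued function of $(X,D)$, and possibly of an independent auxiliary variable, that vanishes for $\|X\|>R$. Suppose that $E\|\phi\|^2\le A^2$ and $\sup\|\phi\|\le An^{1/6}$. On any of the folds, of size $N$, there exist w.h.p.\ weights $w_i$ such that
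\begin{gather*}
\sup_{\theta\in\Theta}\Big\|\sum_iw_iF_\theta(X_i,D_i)-E[\phi F_\theta]\Big\|\le An^{-1/2-c},\\
\|N\Sigma(w)-E[\phi\phi^T]\|\le A^2n^{-c},\qquad\max_i\|w_i\|\le An^{-2/3}.
\end{gather*}
\end{lemma}

\noindent{\bf Proof.} Take $A=1$ and first consider one coordinate of $\phi$. Recall that $N\ge cn/\log n$. By \eqref{max} and Markov's inequality, w.h.p.\ both $|(\PN-P)\phi F|$ and $|(\PN-P)|F||$ are at most $n^{-1/2}\log n$ for all $F\in\mathcal F_R$.

On the subclass where $P|F|\le n^{-2/5}$, we have $E\sup\PN\phi^2F^2\le Cn^{1/3-2/5}$. So \eqref{max} gives, w.h.p., $|(\PN-P)\phi F|\le n^{-1/2-c}$ on this subclass. Outside it, $\PN|F|\ge n^{-2/5}/2$. With $a_n=2n^{-1/10}\log n$, it follows that
\[
\sup_{F\in\mathcal F_R}\ \min_{\max_i|\chi_i|\le a_n}\{(\PN-P)\phi F-\PN\chi F\}
=\sup_{F\in\mathcal F_R}\{(\PN-P)\phi F-a_n\PN|F|\}\le n^{-1/2-c}.
\]
The class $\mathcal F_R$ is convex, the set of vectors $\chi$ is compact and convex, and the expression is affine in each argument. By the minimax theorem, a single $\chi$ achieves the bound for all $F$. The bound holds in absolute value because $\mathcal F_R$ is symmetric. We may set $\chi_i=0$ when $\|X_i\|>R$, since every $F\in\mathcal F_R$ vanishes there.

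Do this for each coordinate and put $w_i=(\phi_i-\chi_i)/N$. The first and third claims follow. The second follows from $a_n\le n^{-c}$ and Chebyshev's inequality, because each entry of $\PN\phi\phi^T$ has variance at most $n^{1/3}/N$. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm1}}\quad
Put $G_\theta=(F_\theta-F_{\theta_0})1_{B_{R_n}}$. On the fold $J_0$, $L_n(\theta)-L_n(\theta_0)=\PN(G_\theta^2-2\epsilon G_\theta)$. Squaring is Lipschitz on bounded sets, and $K_{R_n}=C\log^2n$. Thus \eqref{max} gives
\begin{equation}\label{ls}
E\sup_\Theta|L_n(\theta)-L_n(\theta_0)-EG_\theta^2|\le n^{-1/2}(\log n)^C=o(n^{-2/5}).
\end{equation}
Consequently $\theta_0\in\widehat\Theta_0\subset\Theta_n$ w.h.p.

Condition on the folds before $J_k$ and on $(X_i,D_i)_{i\in J_k}$. This fixes the offset and the weights at stage $k$. If $\theta_0\in\widehat\Theta_{k-1}$, the conditional mean squared error of $\widetilde\xi_k$ is at most
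\begin{equation}\label{mse}
\Delta_k(b,w)^2+\sigma^2\tr\Sigma(w)\le C\widehat r_k^{\,2}.
\end{equation}
Chebyshev's inequality and induction on $k$ show that, w.h.p.,
\begin{equation}\label{keep}
\|\widetilde\xi_k-\xi_0\|\le\tfrac12\widehat r_k\log n\quad\text{and}\quad\theta_0\in\widehat\Theta_k\qquad(1\le k\le K).
\end{equation}
So far only C1 and C2 have been used.

The remaining argument uses, in addition, only the existence of a function $\phi$ as in \eqref{W}, with $r\ge n^{-1/2}$. Lemma \ref{pop} supplies one with $r=r_{n,j}$. Let $\rho_k=\sup_{\widehat\Theta_k}\|\gamma-\gamma_0\|$. Apply Lemma \ref{emp} on each fold, with $A=C\sqrt n\,r$, and use the resulting weights with $b=\xi_0$ as a competitor in Step 2. W.h.p.,
\[
\widehat r_k\le C\big\{(n/|J_k|)^{1/2}r+n^{-\eta}\rho_{k-1}\big\}\qquad(1\le k\le K+1).
\]
By \eqref{keep}, $\rho_k\le C(\widehat r_k+n^{-1/2})\log n$ for $1\le k\le K$. Since $\rho_0\le2$ and $K\eta\ge1$, iteration gives
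\begin{equation}\label{radius}
\rho_K\le Cr(\log n)^{3/2}+2(Cn^{-\eta}\log n)^K\le r\log^2n .
\end{equation}
The main fold has size $n(1-o(1))$, so $\widehat r_{K+1}\le Cr$ w.h.p. The theorem follows from \eqref{mse} with $k=K+1$ and Chebyshev's inequality. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm2}}\quad
{\it Part (i).} By \eqref{ls}, $\inf_\Theta L_n=L_n(\theta_0)+o_p(1)$. Condition C2 then gives $\widehat\sigma/\sigma\to1$ in probability whenever $P(\|X\|\le R_n)$ stays away from zero. This is so for each fixed law, and uniformly over the classes $\mathcal P_j(\Lambda)$.

Condition on $J_0,\ldots,J_K$ and on all $(X_i,D_i)$. Suppose that \eqref{constraint} is feasible and $\theta_0\in\widehat\Theta_K$. With $a_i=\widehat\Sigma^{-1/2}\widehat w_i$, the constraint gives
\[
\Big\|\widehat\Sigma^{-1/2}(\widehat\xi-\xi_0)-\sum_ia_i\epsilon_i\Big\|\le\kappa_n,\qquad
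\sum_ia_ia_i^T=I_{p-1},\qquad\sum_i\|a_i\|^3\le(p-1)\kappa_n .
\]
By Lyapunov's theorem, the conditional law of $\sigma^{-1}\widehat\Sigma^{-1/2}(\widehat\xi-\xi_0)$ tends to $N(0,I_{p-1})$, uniformly over these conditioning values. If \eqref{constraint} is infeasible, the confidence set is the whole space. Together with \eqref{keep}, this proves (i). It also proves the studentized limit whenever \eqref{constraint} is feasible w.h.p.

\smallskip{\it Part (ii).} It remains to exhibit a feasible point with small trace. Take $\phi$ from Lemma \ref{pop}, with $r=r_{n,j}$. Let $\zeta$ be an auxiliary vector of $p-1$ independent random signs, and put
\[
\phi'=\phi+C_1\kappa_n^{-1}\sqrt n\,r\,\zeta\,1\{X\in\mathcal C\}.
\]
Then $E[\phi'F_\theta]=E[\phi F_\theta]$. Assumption 4 implies $P(X\in\mathcal C)\ge c$, so
\[
E[\phi'\phi'^T]\succeq cC_1^2\,nr^2\kappa_n^{-2}I_{p-1}.
\]
Apply Lemma \ref{emp} to $\phi'$ on the main fold, with $A=C(1+C_1)\sqrt n\,r/\kappa_n$. By \eqref{W}, \eqref{radius} and $\kappa_n\ge1/\log n$, the resulting weights satisfy, w.h.p.,
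\[
\Delta_{K+1}(\xi_0,w)+\max_i\|w_i\|\le(C+o(1))r,\qquad
\kappa_n\lambda_{\min}(\Sigma(w))^{1/2}\ge(cC_1-o(1))r .
\]
Here $c$ and $C$ do not depend on $C_1$. For a large constant $C_1$ the pair $(\xi_0,w)$ is feasible, and $\tr\Sigma(w)=O(r^2/\kappa_n^2)$. The existence of such a pair is a property of the data alone, so (ii) follows.

\smallskip{\it Part (iii).} Suppose that $e^T\mathcal Ie=0$ for some $e\ne0$. Then $e^TV^TX$ equals a function of $U$ almost surely on the event $\{\omega(X)g_0'(U)\ne0\}$. This event has positive probability, whereas a graph has Lebesgue measure zero. Hence $\mathcal I$ is positive definite.

We first bound the trace of $\widehat\Sigma$. For $0<a<1/2$ let
\[
\mathcal X_a=\{x\in B_{1/(2a)}:f\pi_0\ge2a,\ f\pi_1\ge2a\},\qquad
\bar Z_a(U)=\frac{E[\omega1_{\mathcal X_a}Z\mid U]}{E[\omega1_{\mathcal X_a}\mid U]},
\]
and put $S_a=(D-\pi)1_{\mathcal X_a}\{Z-\bar Z_a(U)\}$ and $\mathcal I_a=E[S_aS_a^T]$. The function $S_a$ is bounded. The least squares property of $\bar Z_a$ gives $\mathcal I_a\preceq\mathcal I$. As $a\downarrow0$ along a sequence, conditional dominated convergence gives $S_a\to S$ almost surely. By Fatou's lemma, $\mathcal I_a\to\mathcal I$.

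Fix a small $a$. By Lebesgue's density theorem, almost every point of $\mathcal X_a$ is the center of an $a$-mixed cube for all large $n$. This has two consequences. First, Lemma \ref{pilot} applies, because $\mathcal X_a\cap\{|g_0'(\gamma_0^Tx)|\ge a\}$ has positive measure. Second, $S_{a,n}=S_a1\{U\in\mathcal U_n(a)\}$ satisfies $\mathcal I_{a,n}:=E[S_{a,n}S_{a,n}^T]\to\mathcal I_a$. By construction,
\[
E[S_{a,n}\mid X]=0,\qquad E[S_{a,n}D\mid U]=0,\qquad E[S_{a,n}DZ^T]=\mathcal I_{a,n}.
\]
By \eqref{lin} and \eqref{chart}, the bounded function $\phi=V_*\mathcal I_{a,n}^{-1}S_{a,n}$ therefore satisfies
\[
\|\xi_0+E[\phi F_\theta]-\xi(\gamma)\|\le Cn^{-\eta}\|\gamma-\gamma_0\|\qquad(\theta\in\Theta_n).
\]
In particular \eqref{W} and \eqref{radius} hold with $r=n^{-1/2}$. On the main fold, the weights of Lemma \ref{emp} have $\Delta_{K+1}(\xi_0,w)+\max_i\|w_i\|\le n^{-1/2-c}$ w.h.p., and $n\Sigma(w)\to V_*\mathcal I_a^{-1}V_*^T$ in probability. So they are feasible w.h.p. Letting $a\downarrow0$, we obtain
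\begin{equation}\label{trace}
n\tr\widehat\Sigma\le\tr(V_*\mathcal I^{-1}V_*^T)+o_p(1),\qquad
\Delta_{K+1}(\widehat b,\widehat w)=o_p(n^{-1/2}).
\end{equation}

We next identify the weights. Fix $e\in\R^{p-1}$ and smooth compactly supported functions $\psi$ on $\R$ and $m$ on $\R^p$. Let
\[
\theta^{(n)}=\Big(\mu_0-\frac m{\sqrt n},\ g_0-\frac\psi{\sqrt n},\
\frac{\gamma_0+n^{-1/2}Ve}{\|\gamma_0+n^{-1/2}Ve\|}\Big).
\]
By C1, $\theta^{(n)}\in\Theta$ for large $n$. By C3 and dominated convergence,
\[
\sqrt n(F_{\theta^{(n)}}-F_{\theta_0})\to\dot F:=D\{e^TZ-\psi(U)\}-m(X)\quad\text{in }L^2(P).
\]
It follows from \eqref{ls} and \eqref{keep} that $\theta^{(n)}\in\widehat\Theta_K$ w.h.p. For deterministic functions $G$, possibly depending on $n$, the Cauchy--Schwarz inequality and \eqref{trace} give
\begin{equation}\label{cs}
\Big\|\sum_i\widehat w_iG(X_i,D_i)\Big\|=O_p(\|G\|_{L^2(P)}).
\end{equation}
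Subtract the biases at $\theta^{(n)}$ and $\theta_0$, and multiply by $\sqrt n$. By \eqref{chart}, \eqref{trace} and \eqref{cs},
\[
\sum_i\widehat w_i\dot F(X_i,D_i)=V_*e+o_p(1).
\]
Now
\[
\dot F-e^TS=(D-\pi)\{e^T\bar Z(U)-\psi(U)\}+\big[\pi\{e^TZ-\psi(U)\}-m(X)\big].
\]
Smooth compactly supported functions are dense in $L^2$ of any finite Borel measure. Choosing first $\psi$ and then $m$ makes the right side arbitrarily small in $L^2(P)$. By \eqref{cs}, $\sum_i\widehat w_iS_i^T=V_*+o_p(1)$. Expanding the square gives
\[
n\sum_{i\in J_{K+1}}\|\widehat w_i-n^{-1}V_*\mathcal I^{-1}S_i\|^2
=n\tr\widehat\Sigma-\tr(V_*\mathcal I^{-1}V_*^T)+o_p(1).
\]
The left side is nonnegative, so it is $o_p(1)$ by \eqref{trace}. Under the conditioning of part (i), the errors on the main fold are independent and centered, with variance $\sigma^2$. Hence
\[
\sqrt n(\widehat\xi-\xi_0)=\frac1{\sqrt n}\sum_{i\in J_{K+1}}V_*\mathcal I^{-1}S_i\epsilon_i+o_p(1).
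\]
Adding the other $o(n)$ units changes the right side by $o_p(1)$. Equation \eqref{chart} and the central limit theorem finish the proof. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem \ref{thm3}}\quad
Let $X\sim N(0,I_p)$, let $\epsilon\sim N(0,1)$ be independent of $(X,D)$, and take $\mathcal C=B_4$. For $0<\delta\le1$ and a function $\chi$, compare the regressions
\[
F^{(0)}(x,d)=d\,x_1,\qquad F^{(1)}(x,d)=-\delta x_2\chi(x)+d\,(x_1+\delta x_2).
\]
Both have linear links, and their unit index vectors are at least $\delta/2$ apart. Their difference is $\delta x_2\{d-\chi(x)\}$. By Pinsker's inequality and Le Cam's two-point argument, the minimax probability of an error of at least $\delta/4$ is at least $1/4$, provided the Kullback--Leibler divergence between the two samples is at most $1/2$. The same holds for mixtures over $(\pi,\chi)$.

\smallskip{\it Part (i).} Take $\delta=c\,r_{n,j}$ with $c$ small. The divergence is
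\[
\tfrac12n\delta^2E[X_2^2\{D-\chi(X)\}^2].
\]
For $j=3$ it suffices to take $\pi=1/2$ and $\chi=0$.

For $j=1,2$, fix a smooth nondecreasing $1$-Lipschitz function $H$ that is $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$. Put $b(x)=x_2$ if $j=1$, and $b(x)=\|x\|-1$ if $j=2$. With $h$ from \eqref{rates}, define
\[
\pi(x)=H(\Lambda b(x)),\qquad\chi(x)=H(b(x)/h),
\]
where $\pi=1\{b>0\}$ if $\Lambda=\infty$.

All units with $b<0$ are controls and all units with $b>2$ are treated. For $j=1$ and small $\delta$, the slices $\{U=u\}$ of $\mathcal C$ near the origin contain a fixed proportion of each kind. For $j=2$ and $p\ge3$, the same is true of all slices of codimension two near the origin. So Assumption 4 holds at level $j$ for both regressions, uniformly in $\Lambda$, when $L$ is large.

Since $h\ge1/\Lambda$, we have $D=\chi(X)$ outside $\{0\le b(X)\le2h\}$. The function $t\mapsto tH(t)$ has bounded derivatives of every positive order. These two facts give
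\[
\begin{array}{lll}
j=1:& E[X_2^2(D-\chi)^2]\le Ch^3,&\|\delta x_2\chi\|_{\mathcal M}\le C\delta h^{1-s},\\[2pt]
j=2:& E[X_2^2(D-\chi)^2]\le Ch,&\|\delta x_2\chi\|_{\mathcal M}\le C\delta h^{-s}.
\end{array}
\]
In both cases the divergence is at most $Cc^2$, and the norm is at most $Cc(nh^{2s+1})^{-1/2}\le Cc$. A small $c$ proves (i).

\smallskip{\it Part (ii).} We use a random-sign mixture of the kind used by Robins et al.\ (2009). Put
\[
a=n^{-2\nu},\qquad\rho=(a/n)^{1/p},\qquad\delta=c\,n^{-1/2+\nu}.
\]
Tile $\R^p$ by cubes $Q$ of side $\rho$ and attach independent random signs $\zeta_Q$ to them. The core of $Q$ is the set of its points at distance at least $a\rho$ from its boundary. Let $b_Q$ be a smooth $[0,1]$-valued function, supported in the interior of $Q$ and equal to one on the core, with derivatives of order $k$ bounded by $C_k(a\rho)^{-k}$. On $Q$ set
\[
\pi=\tfrac12+\tfrac14\zeta_Q,\qquad\chi=(\tfrac12+\zeta_Q)b_Q .
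\]
Then $\|\delta x_2\chi\|_{\mathcal M}\le C\delta(a\rho)^{-s}$. Since $s/p<1/2$, this tends to zero for a small enough $\nu\in(0,1/4)$. Hence all the laws belong to the stated class.

The array $(X_i,D_i)_{i\le n}$ has the same law under both mixtures, and given this array the signs remain independent. Under the first mixture the variables $Y_i-D_iX_{i1}$ are conditionally independent standard normal. Under the second they are shifted by $\delta X_{i2}\{D_i-\chi(X_i)\}$. So the conditional divergence is a sum over cubes.

Suppose that unit $i$ is alone in its cube and lies in the core. By Bayes' rule, the conditional mean of $\frac12+\zeta_Q$ is $D_i$. Its shift $W$ therefore has conditional mean zero. With $W'$ a conditionally independent copy, the divergence for this cube is at most
\[
\log(1+\text{chi-square divergence})=\log Ee^{WW'}\le C\delta^4X_{i2}^4,
\]
by Hoeffding's lemma. By convexity, every other unit contributes at most $C\delta^2X_{i2}^2$.

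Finally, $E[X_2^21\{X\text{ is in no core}\}]\le Ca$. Given $X_i$, its cube contains another unit with probability at most $n\rho^p=a$. The total divergence is thus at most $Cn(\delta^4+a\delta^2)\le Cc^2$. A small $c$ proves (ii). \hfill$\square$

\end{document}
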